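# The Convergence Rates of Strong Partitioning for Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the rates at which partitioning-based bounds for a nonconvex quadratically-constrained quadratic program (QCQP) converge when the partitioning points are placed optimally. Let $g(d)$ be the infimum of the optimality gaps of piecewise McCormick relaxations with $d$ points per variable. With no regularity assumption, we prove that $g(d)$ is eventually zero, or is $\exp(-\exp(\Theta(d)))$, or is $\exp(-\Theta(d^k))$ or $\exp(-\Theta(d^k\log d))$ for an integer $k\ge1$, or is $d^{-p+o(1)}$ for a rational $p>0$. Each type occurs, for every $k$. For nondegenerate instances, a sign test on the Lagrangian decides between exactness and the rate $\exp(-\Theta(d))$. We also give an algorithm that, for $n$ variables, uses $2nd$ subintervals per variable and reaches, to any tolerance, the globally optimal bound for $d$ points.

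**Key words:** Nonconvex Quadratic Programming; Global Optimization; Piecewise McCormick Relaxations; Strong Partitioning; Convergence Rates; Resolution of Singularities.

## 1. Introduction

Partitioning algorithms bound a nonconvex QCQP by dividing the domain of each variable into subintervals and relaxing the problem on each cell of the resulting grid. The positions of the dividing points matter a great deal. Kannan et al. (2023) introduced *strong partitioning*, the problem of placing $d$ points per variable so that the lower bound is as large as possible. With $d=2$, their local solutions closed the gap to tolerance on 39% to 100% of the instances in each test family. The default policy of the solver Alpine did so on at most 0.1%.

These experiments raise the question of how good an optimal partition is. The optimal gap $g(d)$ limits every partitioning policy, whether designed by hand or learned. It is not determined by the relaxation error of individual terms, because a partition need only be fine where the relaxation could fall below the optimal value. Moreover, accuracy in one variable can compensate for inaccuracy in another.

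**Main results.** Let $N(\varepsilon)$ be the least number of points per variable that gives a gap below $\varepsilon$, and let $L=\log(1/\varepsilon)$. Theorem 1 shows that *every* feasible QCQP on $[0,1]^n$ belongs to exactly one row of Table 1.

**Table 1.** The possible rates. Here $k\ge1$ is an integer, $b\in\{0,1\}$, $k+b\le n$, and $\alpha>0$ is rational.

| Regime | $N(\varepsilon)$ as $\varepsilon\to0$ | $g(d)$ as $d\to\infty$ |
|---|---|---|
| (a) | $N\lesssim1$ | eventually $0$ |
| (b) | $N\asymp\log L$ | $\exp(-\exp(\Theta(d)))$ |
| (c) | $N\asymp (L/(\log L)^b)^{1/k}$ | $\exp(-\Theta(d^k(\log d)^b))$ |
| (d) | $\varepsilon^{-\alpha}\lesssim N\lesssim\varepsilon^{-\alpha}L$ | $d^{-1/\alpha}\lesssim g\lesssim(d^{-1}\log d)^{1/\alpha}$ |

Thus a gap that decays faster than every power of $d$ decays at least exponentially, and rates such as $\exp(-\sqrt d)$ and $\exp(-d^{3/2})$ are impossible. The theorem needs no constraint qualification and allows any set of minimizers. It holds for all semialgebraic bounding schemes in the sense of Definition 1.

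Three further results complete the picture. Theorem 2 gives an algorithm that attains the upper bounds in Table 1 using only solutions of piecewise relaxations. Theorem 3 identifies the regime of a nondegenerate instance. Theorem 4 realizes all four regimes, and every pair $(k,b)$, by explicit QCQPs. These rates concern the number of points for a fixed instance, with constants that depend on the instance. They are not bounds on running time.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 proves the classification. Section 5 presents the algorithm, Section 6 treats specific instances, and Section 7 lists open questions.

**Notation.** We write $[n]=\{1,\dots,n\}$, $y^\beta=\prod_jy_j^{\beta_j}$, and $\operatorname{ri}$ for relative interior. A *box* is a product $B\subset[0,1]^n$ of intervals $I_i=[l_i,u_i]$ with widths $w_i=u_i-l_i\ge0$. We write $A\lesssim A'$ if $A\le CA'$, and $A\asymp A'$ if this holds in both directions. Positive constants $c,C,R$ may depend on the instance and change between occurrences. They never depend on $\varepsilon$, $d$, or the box.

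## 2. Related work

### 2.1. Choosing partitioning points

Piecewise versions of the relaxations of McCormick (1976) were developed by Wicaksono and Karimi (2008), among others. Nagarajan et al. (2019) give the adaptive refinement rule used in Alpine. Kannan et al. (2023) solve strong partitioning locally and learn to imitate its solutions, and Meng et al. (2026) learn sparse partitions. These works do not determine the rate of $g(d)$ or compare their partitions with a globally optimal one. Beach et al. (2024) analyze errors and optimal breakpoints for the relaxation of a single term.

### 2.2. Convergence of spatial branch-and-bound

Studies of the cluster problem estimate the number of boxes needed near a minimizer under growth assumptions (Du and Kearfott 1994, Kannan and Barton 2017). The exponential upper bound in Theorem 3 uses the same balance between second-order error and quadratic growth. Finite termination is known for certain problems with extreme point solutions (Shectman and Sahinidis 1998, Al-Khayyal and Sherali 2000), and the idea of partitioning at a minimizer comes from this literature. We know of no earlier classification of rates for arbitrary instances.

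### 2.3. Stabbing boxes

Strong partitioning amounts to stabbing a family of boxes with coordinate hyperplanes. For an explicit finite family in $\mathbb R^n$, the rounding of Gaur et al. (2002) gives an $n$-approximation, and Elbassioni et al. (2026) prove matching hardness. Our families are infinite and implicit. Section 5 handles them by adapting the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995).

Resolution of singularities is a classical tool for the asymptotics of integrals (Atiyah 1970), where it produces rational powers of $\varepsilon$ and integer powers of $L$. Stabbing numbers behave differently, as the roots and iterated logarithms in Table 1 show.

## 3. Partitioning-based bounds for QCQPs

Consider a feasible problem

$$v^*=\min\{q_0(x): x\in[0,1]^n,\ q_r(x)\le0\ (r\in\mathcal I),\ q_r(x)=0\ (r\in\mathcal E)\},\tag{QCQP}$$

where each $q_r$ is a polynomial of degree at most two. Let $\hat q_r(x,W)$ be obtained by replacing each term $x_ix_j$, $i\le j$, with a variable $W_{ij}$. For $x\in B$, put $x_i^-=x_i-l_i$, $x_i^+=u_i-x_i$, and $\Delta_{ij}=W_{ij}-x_ix_j$. The McCormick inequalities on $B$ are

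$$-\min\{x_i^-x_j^-,x_i^+x_j^+\}\le\Delta_{ij}\le\min\{x_i^-x_j^+,x_i^+x_j^-\}\quad(i<j),\qquad 0\le\Delta_{ii}\le x_i^-x_i^+.\tag{1}$$

A *relaxed point* of $B$ is a pair $(x,W)$ with $x\in B$ that satisfies (1) and the constraints on the $\hat q_r$. Let $\underline v(B)\in\mathbb R\cup\{+\infty\}$ be the minimum of $\hat q_0$ over these points, and let $\gamma(B)=\max\{0,v^*-\underline v(B)\}$.

**Definition 1.** A *gap function* is a map $\gamma$ from boxes to $[0,\infty)$ that is nondecreasing under inclusion, vanishes on single points, and is upper semicontinuous and semialgebraic in $(l,u)$.

The McCormick gap is a gap function. The first two properties follow from (1), the third from compactness, and the fourth from the Tarski–Seidenberg theorem. This remains true if $\Delta_{ii}\ge0$ is outer-approximated by tangents at the partitioning points. It also holds for any relaxation of a polynomial program whose feasible sets have a compact semialgebraic graph, shrink with the box, and are exact on points. Sections 4 and 5 apply to all gap functions.

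Let $\mathcal P_d$ be the set of partitions with at most $d$ interior points per variable. The gap $G(P)$ of a partition is the maximum of $\gamma$ over its closed cells. Define

$$g(d)=\inf_{P\in\mathcal P_d}G(P),\qquad N(\varepsilon)=\min\{d:g(d)<\varepsilon\}.\tag{SP}$$

The infimum need not be attained.

**Example 1.** Minimize $-x_3$ subject to $x_3\le x_1$, $x_3\le x_2$, and $x_1x_2\le0$. Here $v^*=0$. The cell at the origin always has a relaxed point with $x_1=x_2=x_3>0$ and $W_{12}=0$, so every partition has a positive gap. One point at $\eta$ for each of $x_1$ and $x_2$ gives a gap of at most $\eta$. Hence $g(1)=0$.

A point $p$ of variable $i$ *cuts* $B$ if $l_i<p<u_i$. It does so *with margin* $\eta>0$ if $[p-\eta,p+\eta]\subset I_i$. Call $B$ *$\varepsilon$-bad* if $\gamma(B)\ge\varepsilon$.

**Lemma 1.** *We have $G(P)<\varepsilon$ if and only if $P$ cuts every $\varepsilon$-bad box. Consequently, if each fixed point of each variable cuts some given random $\varepsilon$-bad box with probability at most $\pi$, then $N(\varepsilon)\ge1/(n\pi)$.*

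*Proof.* A box is uncut exactly when it lies in a cell. Apply monotonicity of $\gamma$ and a union bound. ∎

## 4. Convergence rates of strong partitioning

Fix a gap function and let

$$S=\{(\varepsilon,B):\varepsilon>0,\ \gamma(B)\ge\varepsilon\}.$$

This set is semialgebraic and closed in $(0,\infty)\times\mathbb R^{2n}$. We cover it by finitely many pieces that are described by polytopes on a logarithmic scale. We then read the rate of each piece from a chain of faces of its polytope.

### 4.1. Polyhedral models of the bad boxes

Given a center $\theta_i$, let $\delta_i$ and $\varphi_i$ be the smallest and largest distances from $\theta_i$ to a point of $I_i$.

**Definition 2.** A *polyhedral model* of $S'\subset S$ consists of:

- a nonempty rational polytope $\Pi$;
- disjoint sets $\mathcal W,\mathcal N\subset[n]$ of *wide* and *narrow* variables;
- for each $i\in\mathcal W\cup\mathcal N$, a center $\theta_i(\varepsilon)$ and rational affine functions $f_i,s_i\ge0$ on $\Pi$, with $s_i\not\equiv0$ for $i\in\mathcal N$.

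The following must hold for all small $\varepsilon$, with constants uniform in $t$.

**(M1)** Each $(\varepsilon,B)\in S'$ has a *label* $t\in\Pi$ such that

$$\varphi_i\asymp w_i\asymp\varepsilon^{f_i(t)},\quad\delta_i\asymp\varepsilon^{f_i(t)+s_i(t)}\qquad(i\in\mathcal W),\tag{2}$$

$$\varphi_i\lesssim\varepsilon^{f_i(t)},\quad w_i\asymp\varepsilon^{f_i(t)+s_i(t)}\qquad(i\in\mathcal N).\tag{3}$$

**(M2)** For each $t\in\Pi$ there is a random $\varepsilon$-bad box, not necessarily from $S'$, that satisfies (2) and has $w_i=0$ for $i\notin\mathcal W\cup\mathcal N$. It also satisfies

$$\Pr[p\in I_i]\lesssim\varepsilon^{s_i(t)}\qquad(i\in\mathcal N,\ p\in\mathbb R),\tag{4}$$

and $\delta_i\asymp\varphi_i\asymp\varepsilon^{f_i(t)}$ for each $i\in\mathcal N$ such that $s_i$ has a zero in $\Pi$.

The next lemma supplies the randomness in (M2). We write $ye^{\tau\xi}$ for the vector $(y_je^{\tau\xi_j})_j$.

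**Lemma 2.** *Let $a\in\mathbb Z_{\ge0}^m\setminus\{0\}$, and let $h_1,\dots,h_n$ be power series converging near $0\in\mathbb R^m$. Let $h_i^0$ be the sum of the terms of $h_i$ whose exponents lie in $\mathbb Qa$. Let $E_i$ be the set of componentwise minimal exponents of the other terms, and put $M_i(y)=\max_{\beta\in E_i}y^\beta$, or $0$ if $E_i=\emptyset$.*

*There are $\xi\perp a$ and $c,\rho>0$ such that, for every $y\in[0,\rho]^m$, we have $|h_i(y)-h_i^0(y)|\lesssim M_i(y)$, and there is an interval of length $c$ in $[0,1]$ on which*

$$\Big|\frac{d}{d\tau}h_i(ye^{\tau\xi})\Big|\ge cM_i(y)\quad\text{for all }i.$$

*Proof.* Each $E_i$ is finite by Dickson's lemma. Grouping terms gives $h_i-h_i^0=\sum_{\beta\in E_i}y^\beta U_{i\beta}(y)$, where $U_{i\beta}$ is analytic and $U_{i\beta}(0)\ne0$. This proves the first estimate.

Choose $\xi\perp a$ orthogonal to no integer vector outside $\mathbb Qa$. Distinct elements of $E_i$ are incomparable, so they do not differ by a multiple of $a\ge0$. The numbers $\xi\cdot\beta$, $\beta\in E_i$, are therefore distinct and nonzero. Since $h_i^0(ye^{\tau\xi})$ is independent of $\tau$,

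$$\frac{d}{d\tau}h_i(ye^{\tau\xi})=\sum_{\beta\in E_i}(\xi\cdot\beta)U_{i\beta}(0)\,y^\beta e^{\tau\xi\cdot\beta}+o(M_i(y))$$

as $y\to0$, uniformly for $\tau\in[0,1]$.

If the second assertion fails, it fails along a sequence with $y\to0$ and $c\to0$. Pass to a subsequence on which each $M_i(y)$ is always zero or always positive, and on which, in the latter case, the ratios $y^\beta/M_i(y)$ converge. For these $i$, the derivative divided by $M_i(y)$ converges uniformly to a nonzero sum of exponentials. Such sums have finitely many zeros in $[0,1]$, so they are all bounded away from zero on a common interval. This is a contradiction. ∎

We use resolution of singularities in the following form (Hironaka 1964; Bierstone and Milman 1988, Theorem 4.4). Let $h\not\equiv0$ be real analytic on a connected open set $\Omega$, and let $K\subset\Omega$ be compact. There are finitely many analytic maps $\pi$ from analytic manifolds to $\Omega$, and compact subsets of these manifolds whose images cover $K$, with the following property. Near every point, in suitable coordinates centered there, $h\circ\pi$ is a monomial times a *unit*, meaning a nonvanishing analytic function. By unique factorization, each analytic factor of $h$ has this form in the same coordinates.

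Call $S'\subset S$ *trivial* if, for some $R$ and all small $\varepsilon$, a single point cuts all $B$ with $(\varepsilon,B)\in S'$ with margin $\varepsilon^R$.

**Proposition 1.** *The set $S$ is a finite union of sets that are trivial or have polyhedral models.*

*Proof.* Suppose not. The complements of such sets then have the finite intersection property, so some ultrafilter $\mathcal U$ on $S$ contains no such set. We say that a statement holds *a.e.* if the set on which it holds is in $\mathcal U$. One of any finitely many exhaustive alternatives holds a.e., and every map into a compact Hausdorff space has a limit along $\mathcal U$. Sets on which $\varepsilon$ is bounded away from zero are trivial, so $\varepsilon\to0$ along $\mathcal U$. We construct a polyhedral model for a member of $\mathcal U$.

*Step 1: Sorting the variables.* Let $\mathcal K$ be the ring of germs $h(\varepsilon^{1/\nu})$, where $h$ is analytic at $0$ and $\nu$ is a positive integer. For $\theta\in\mathcal K$, write $\delta_i^\theta$ and $\varphi_i^\theta$ for the distances from the center $\theta(\varepsilon)$.

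Call $i$ *null* if, for every $R$, we have $w_i\le\varepsilon^R$ a.e. Otherwise $w_i\ge\varepsilon^R$ a.e. for some $R$, and then

$$\delta_i^\theta\ge\varepsilon^{R+1}\ \text{a.e., for every }\theta\in\mathcal K.\tag{5}$$

Indeed, if (5) failed, one of the points $\theta\pm3\varepsilon^{R+1}$ would cut a.e. with margin $\varepsilon^{R+1}$, and $\mathcal U$ would contain a trivial set.

Call a non-null $i$ *centered* if there is $\theta_i\in\mathcal K$ such that $\varphi_i^{\theta_i}/\varepsilon^\omega$ tends to $0$ or $\infty$ for every rational $\omega$. Fix such a $\theta_i$. Call the remaining non-null variables *drifting*. We claim that for drifting $i$ and every $\theta\in\mathcal K$, there is $c>0$ with

$$w_i\le\varepsilon^c\delta_i^\theta\quad\text{a.e.}\tag{6}$$

Since $i$ is not centered, $\varphi_i^\theta/\varepsilon^\omega\to\kappa\in(0,\infty)$ for some rational $\omega\ge0$. By (5), $I_i$ lies on one side of $\theta$ a.e., say the right. Then $\delta_i^\theta/\varepsilon^\omega\to\kappa$ as well, since otherwise $I_i$ would contain $\theta+\kappa'\varepsilon^\omega$ for some $\kappa'<\kappa$, contrary to (5). For $\theta'=\theta+\kappa\varepsilon^\omega$ we obtain $\varphi_i^{\theta'}=o(\varepsilon^\omega)$. As $i$ is not centered, $\varphi_i^{\theta'}\asymp\varepsilon^{\omega'}$ a.e. for some $\omega'>\omega$. Now $w_i\le2\varphi_i^{\theta'}$ gives (6).

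*Step 2: A monomial chart.* Substitute $\varepsilon=z^\nu$, with $\nu$ chosen so that the centers of the centered variables are analytic for $|z|<z_0$. Let $h$ be the product of $z$, the nonzero polynomials in a description of $S$, all $u_i-l_i$, and the functions $l_i-\theta_i$ and $u_i-\theta_i$ for centered $i$. Apply resolution of singularities with $K=[0,z_0/2]\times[0,1]^{2n}$.

One of the finitely many compact images contains a.e. element of $S$. Choose preimages in that compact set, and take monomial coordinates $y$ at their limit. The signs of these coordinates are constant a.e. Discard the coordinates that vanish and reverse the negative ones. This gives an analytic map $y\mapsto(\varepsilon(y),B(y))$ near $0\in\mathbb R^m$. Almost every element of $S$ is the image of a chosen $y>0$, and $y\to0$ along $\mathcal U$.

Each factor of $h$ is now identically zero or a monomial times a unit. Its sign is constant for small $y>0$, so *every* small $y>0$ maps into $S$. The monomial of $z$ is nonconstant, because $z\to0$. By absorbing a root of its unit into one coordinate, we may assume that $z$ is a monomial. Thus $\varepsilon=y^a$ with $a\ne0$.

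Apply Lemma 2 to the series $l_i(y)$. Shrink $\rho$ so that the curves $ye^{\tau\xi}$, for $y\in[0,\rho]^m$ and $\tau\in[0,1]$, stay in a compact part of the chart.

*Step 3: Exponents.* Let $i$ be centered, and write $\varphi_i\asymp y^{\beta_i}$. Then $\beta_i\notin\mathbb Qa$, since otherwise some $\varphi_i/\varepsilon^\omega$ would have a finite positive limit. Because $\varphi_i=\delta_i+w_i$, the monomial $y^{\beta_i}$ divides the monomials of $\delta_i$ and $w_i$ and equals at least one of them.

- If it equals that of $w_i$, put $i$ in $\mathcal W$ and write $\delta_i\asymp y^{\beta_i+\sigma_i}$ with $\sigma_i\ge0$.
- Otherwise put $i$ in $\mathcal N$. Then $\delta_i\asymp y^{\beta_i}$ and $w_i\asymp y^{\beta_i+\sigma_i}$ with $0\ne\sigma_i\ge0$. Here $l_i-\theta_i$ is $y^{\beta_i}$ times a unit, and all exponents of $\theta_i$ lie in $\mathbb Qa$. Hence $E_i=\{\beta_i\}$.

These estimates hold throughout the chart.

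Put each drifting $i$ in $\mathcal N$, with center $\theta_i=l_i^0$. This is a convergent series in a root of $y^a=\varepsilon$, so it belongs to $\mathcal K$. By (6) and Lemma 2, $w_i\lesssim\varepsilon^cM_i(y)$ and $\varphi_i\lesssim M_i(y)$ a.e. Choose $\beta_i\in E_i$ with $M_i(y)=y^{\beta_i}$ a.e., and write the monomial of $w_i$ as $y^{\beta_i+\sigma_i}$ with $\sigma_i\in\mathbb Z^m$. Then $y^{\sigma_i}\lesssim\varepsilon^c$ a.e.

*Step 4: The polytope.* Put $L'=L+(\sum_ja_j)\log\rho$ and write $y_j=\rho e^{-L't_j}$. Then $t\ge0$ and $a\cdot t=1$ a.e. Let $J$ be the set of $j$ with $t_j\to\infty$.

A monomial is a.e. bounded below by a power of $\varepsilon$ exactly when it involves no coordinate in $J$. By (5) and Step 3, the vectors $a$, $\beta_i$, and $\sigma_i$ therefore vanish on $J$. For the same reason, the width of each null variable vanishes when $y_J=0$.

Delete the coordinates in $J$ from $t$. What remains has a finite limit $t^*$, and $\sigma_i\cdot t^*>0$ for drifting $i$. Take a rational cube with $t^*$ in its interior, small enough that these strict inequalities hold throughout it. Let $\Pi$ be its intersection with $\{t\ge0:a\cdot t=1\}$, and set

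$$f_i(t)=\beta_i\cdot t,\qquad s_i(t)=\sigma_i\cdot t.$$

These functions are nonnegative on $\Pi$. Since $\Pi$ spans its ambient vector space, $s_i\not\equiv0$ for $i\in\mathcal N$. As $L'=L+O(1)$ and $t\in\Pi$ a.e., Step 3 gives (M1) on some $S'\in\mathcal U$.

*Step 5: Random bad boxes.* Given a small $\varepsilon$ and $t\in\Pi$, put $y_J=0$ and $y_j=\rho e^{-L't_j}$ for $j\notin J$. Take the box $B(ye^{\tau\xi})$, with $\tau$ uniform on the interval from Lemma 2. It is $\varepsilon$-bad because $\xi\perp a$ and $S$ is closed. Null variables have width zero, and centered variables satisfy the estimates of Step 3.

For $i\in\mathcal N$, the endpoint $l_i$ moves monotonically on this interval with speed $\gtrsim y^{\beta_i}$, while $w_i\lesssim y^{\beta_i+\sigma_i}$. Hence $\Pr[p\in I_i]\lesssim y^{\sigma_i}$, which is (4). Finally, a narrow variable for which $s_i$ has a zero in $\Pi$ is centered, so it has $\delta_i\asymp\varphi_i\asymp y^{\beta_i}$. This proves (M2) and contradicts the choice of $\mathcal U$. ∎

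### 4.2. The rate of a polyhedral model

**Proposition 2.** *Suppose $S'$ has a polyhedral model. For some regime in Table 1, with some admissible parameters, the following both hold:*

1. *The boxes of $S'$ at tolerance $\varepsilon$ can be cut with margin $\varepsilon^R$ by a number of points satisfying the upper bound of the regime.*
2. *$N(\varepsilon)$ satisfies the lower bound of the regime, if it has one.*

*Proof.* Define the *level* $\lambda_i(p)$ of a point by $|p-\theta_i|=\varepsilon^{\lambda_i(p)}$. For wide $i$, (2) shows that

$$p\in I_i\ \Longrightarrow\ f_i(t)-C/L\le\lambda_i(p)\le f_i(t)+s_i(t)+C/L.\tag{7}$$

Conversely, for each $\lambda$ there is a set of $O(1)$ points, the *cluster at level $\lambda$*, that cuts $I_i$ whenever

$$f_i(t)-1/L\le\lambda\le f_i(t)+s_i(t)+1/L.\tag{8}$$

Indeed, by (2), the interval $[\log\delta_i,\log\varphi_i]$ has length at least some constant $3\kappa>0$, and under (8) it comes within $O(1)$ of $-\lambda L$. One of the points $\theta_i\pm\varepsilon^\lambda e^{\kappa j}$, with $j\in\mathbb Z$ and $|j|\le C$, therefore cuts with margin $\gtrsim\delta_i\ge\varepsilon^R$. In the upper bounds below, "cut" always means cut with margin $\varepsilon^R$. Points outside $(0,1)$ are discarded.

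*Case 1: $\mathcal W=\emptyset$.* Single points are not bad, so $\mathcal N\ne\emptyset$ by (M2). Let

$$\alpha=\max_{t\in\Pi}\min_{i\in\mathcal N}s_i(t).$$

This is the value of a rational linear program. It is positive because each $s_i$ is positive on $\operatorname{ri}\Pi$. Applying (4) at a maximizer gives $N(\varepsilon)\gtrsim\varepsilon^{-\alpha}$.

For each $i\in\mathcal N$ and integer $0\le j\le L\max_\Pi f_i$, place a uniform grid of spacing $ce^{-j}\varepsilon^\alpha$ within distance $Ce^{-j}$ of $\theta_i$. This uses $O(\varepsilon^{-\alpha}L)$ points. A box with label $t$ has $s_i(t)\le\alpha$ for some $i$, and by (3) it is cut by the grid with $j=\lfloor Lf_i(t)\rfloor$. This is regime (d).

*Case 2: $\mathcal W\neq\emptyset$ and the $s_i$, $i\in\mathcal W$, have no common zero.* Then $\max_{i\in\mathcal W}s_i\ge c$ on $\Pi$. Clusters at a bounded number of multiples of $c$ cut all boxes. This is regime (a).

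*The chain of faces.* In the remaining cases, put $A_0=\mathcal W$ and define

$$F_r=\{t\in\Pi:s_i(t)=0\ \forall i\in A_{r-1}\},\qquad A_r=\{i\in A_{r-1}:f_i\text{ is constant on }F_r\}.$$

Then $\emptyset\ne F_1\subset F_2\subset\cdots$ are faces of $\Pi$. Let $k\ge1$ be the first index with $A_k=\emptyset$ or $A_k=A_{k-1}$, so that $k\le|\mathcal W|$. When $f_i$ is constant on $F_1$, call its value $c_i$.

If an affine function $h$ vanishes on $F_r$, where $r\le k$, then

$$|h(t)|\lesssim\max_{i\in A_{r-1}}s_i(t)\qquad(t\in\Pi).\tag{9}$$

To see this, write $t$ as a convex combination of vertices, and let $\mu$ be the total weight outside $F_r$. Then $|h(t)|\lesssim\mu\lesssim\sum_{i\in A_{r-1}}s_i(t)$.

Both remaining lower bounds use the same random label. Let $2\le T\le L^{1/k}$. Draw $X_1,\dots,X_k$ independently, with $X_r$ uniform on a fixed closed ball of dimension $\dim F_r$ in $\operatorname{ri}F_r$. Fix $t^\circ\in\operatorname{ri}\Pi$, let $\eta\in(0,T^{-k}]$ be independent of the $X_r$, and set

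$$t=(1-\eta)\frac{\sum_{r=1}^kT^{1-r}X_r}{\sum_{r=1}^kT^{1-r}}+\eta t^\circ.\tag{10}$$

We average the bounds from (M2) over this $t$. Two facts follow directly from (10):

- If an affine function is nonconstant on $F_r$, its value at $t$ has density $O(T^{r-1})$.
- If $i\in A_{r-1}$, then $s_i(t)\lesssim T^{-r}$, since $s_i$ vanishes on $F_1,\dots,F_r$.

For $i\in A_{r-1}\setminus A_r$, (7) shows that $p\in I_i$ confines $f_i(t)$ to a fixed interval of length $O(T^{-r})$. Therefore

$$\Pr[p\in I_i]\lesssim1/T\qquad(i\in\mathcal W\setminus A_k).\tag{11}$$

Also, $s_j(t)\gtrsim\eta$ for every $j\in\mathcal N$.

*Case 3: $A_k=\emptyset$.* Call $j\in\mathcal N$ *pinned* if $s_j$ vanishes on $F_k$ and $f_j$ is constant there. Let $b=1$ if a pinned variable exists, and $b=0$ otherwise. Then $k+b\le n$. We show that regime (c) holds.

For the lower bound, take $T=(L/(K\log L)^b)^{1/k}$ and $\eta=T^{-k}$, where $K$ is a large constant. By (11) and Lemma 1, it suffices to show that $\Pr[p\in I_j]\lesssim1/T$ for narrow $j$.

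- If $s_j\not\equiv0$ on $F_k$, then $Ls_j(t)\gtrsim LT^{1-k}\ge T$, and (4) applies.
- If $s_j\equiv0$ on $F_k$ and $f_j$ is nonconstant there, the last clause of (M2) shows that $p\in I_j$ forces $|f_j(t)-\lambda_j(p)|\lesssim1/L$. This has probability $\lesssim T^{k-1}/L\le1/T$.
- If $j$ is pinned, then $Ls_j(t)\gtrsim L\eta=K\log L$, and (4) applies for large $K$.

For the upper bound, let $T\ge2$ be an integer. For each $r\in[k]$ and $i\in A_{r-1}$, place clusters at the multiples of $T^{-r}$ in a window of levels. The window is $[0,C]$ for $r=1$ and $[c_i-CT^{1-r},c_i+CT^{1-r}]$ for $r\ge2$. This uses $O(T)$ points.

We claim that the label of an uncut box satisfies

$$s_i(t)<T^{-r}\qquad(r\in[k],\ i\in A_{r-1}).\tag{12}$$

The interval $[f_i(t),f_i(t)+s_i(t)]$ lies in the $r$th window. This is clear for $r=1$, and for $r\ge2$ it follows from (9) and (12) at $r-1$. By (8), the interval contains no multiple of $T^{-r}$. This proves (12) by induction.

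If $b=0$, take $T=\lceil L^{1/k}\rceil$. For any $i\in A_{k-1}$, some cluster then has a level within $1/L$ of $f_i(t)$. Hence no box is uncut.

If $b=1$, let $j$ be pinned. By (9) and (12), an uncut box has $|f_j(t)-c_j|+s_j(t)\le CT^{-k}$. Put $H=\exp(CLT^{-k})$. By (3), $I_j$ lies within $O(H\varepsilon^{c_j})$ of $\theta_j$ and has width $\gtrsim\varepsilon^{c_j}/H$. One uniform grid of $O(H^2)$ points cuts all these intervals. For $T=\lceil K(L/\log L)^{1/k}\rceil$ with $K$ large, we have $H^2\le T$, as required.

*Case 4: $A_k=A_{k-1}\ne\emptyset$.* For $i\in A_k$, put

$$\Lambda_i(t)=[f_i(t)-c_i,\ f_i(t)-c_i+s_i(t)].$$

This interval equals $\{0\}$ on $F_k$. If every $t\in\Pi$ has $0\in\Lambda_i(t)$ for some $i\in A_k$, the clusters at the levels $c_i$ cut all boxes. This is regime (a).

Otherwise, the set of $t$ with $0\notin\Lambda_i(t)$ for all $i\in A_k$ is nonempty and open in $\Pi$. Choose $t^\circ\in\operatorname{ri}\Pi$ in this set. In (10), take $T=\log L$ and $\eta=L^{-Y}$, with $Y$ uniform on $[1/4,1/2]$.

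For $i\in A_k$ we have $\Lambda_i(t)=\eta\Lambda_i(t^\circ)$. Since $L\eta\ge\sqrt L$, (7) shows that $p\in I_i$ forces $\eta\asymp|\lambda_i(p)-c_i|$. This event has probability $O(1/\log L)$. The other wide variables are covered by (11). The narrow variables are covered by (4), since $Ls_j(t)\gtrsim\sqrt L$. Hence $N(\varepsilon)\gtrsim\log L$.

For the upper bound, consider a label $t$ and choose $i\in A_k$ with $s_i(t)$ largest. By (9), $|f_i(t)-c_i|\le Cs_i(t)$. Thus either $\Lambda_i(t)$ meets $[-1/L,1/L]$, or the absolute values of its endpoints differ by a factor of at least $1+1/C$. In both cases the box is cut by a cluster at one of the levels

$$c_i,\qquad c_i\pm(1+1/C)^j/L\quad(j=0,1,2,\dots).$$

Only bounded levels are needed, so $O(\log L)$ points suffice. This is regime (b). ∎

We can now prove the classification.

**Theorem 1.** *Every gap function on $[0,1]^n$, and in particular every feasible instance of (QCQP), belongs to exactly one regime of Table 1, with uniquely determined parameters. There is a constant $R$ such that the upper bound on $N(\varepsilon)$ is achieved by partitions that cut all $\varepsilon$-bad boxes with margin $\varepsilon^R$.*

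*Proof.* Apply Proposition 1. Assign regime (a) to the trivial pieces, and use Proposition 2 for the others. The upper bounds in Table 1 are totally ordered by growth, so choose a piece with the largest one. By Lemma 1, the union of the partitions for all pieces achieves this upper bound, with the stated margin. The chosen piece supplies the lower bound. Different regimes or parameters give incompatible estimates.

In regime (a), $g(d)=0$ for $d\ge\sup_\varepsilon N(\varepsilon)$. In the other regimes, $g(d)$ is positive and tends to zero. The last column of Table 1 then follows from $N(2g(d))\le d<N(g(d))$. ∎

## 5. An approximation of strong partitioning with a global guarantee

The partitions in Section 4 depend on centers that a solver does not know. The following algorithm needs no such information. It moves its points between iterations, so the relaxation keeps the same number of cells.

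**Algorithm 1** (Reweighted partitioning).

1. **Input:** $d\ge1$. Let $\mu_i$ be Lebesgue measure on $[0,1]$ for each $i\in[n]$.
2. Let $P$ divide the domain of each variable $i$ into $2nd$ intervals of equal $\mu_i$-measure.
3. Solve the piecewise relaxation to find a cell $B=\prod_iI_i$ with $\gamma(B)=G(P)$.
4. For each $i$, double the density of $\mu_i$ on $I_i$. Return to line 2.

**Theorem 2.** *If some partition in $\mathcal P_d$ cuts all $\varepsilon$-bad boxes with margin $\eta\le1/2$, Algorithm 1 finds $P$ with $G(P)<\varepsilon$ within $\lceil6nd\log(1/\eta)\rceil$ iterations. Consequently:*

1. *For every $d$, the infimum of its gaps is at most $g(d)$.*
2. *If $d$ is a sufficiently large constant multiple of the upper bound in Table 1, it reaches a gap below $\varepsilon$ in $O(d\log(1/\varepsilon))$ iterations.*

*Proof.* Suppose the first $T$ cells are all $\varepsilon$-bad. Some point $p$ of the given partition, belonging to a variable $i$, cuts at least $T/(nd)$ of them with margin $\eta$. Each such iteration doubles the measure of $[p-\eta,p+\eta]$. Every iteration multiplies $\mu_i([0,1])$ by $1+1/(2nd)$. Hence

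$$2\eta\,2^{T/(nd)}\le e^{T/(2nd)},$$

which gives $T<6nd\log(1/\eta)$.

If $\varepsilon>g(d)$, some partition in $\mathcal P_d$ cuts all $\varepsilon$-bad boxes. These boxes form a compact set, so it does so with a positive margin. This proves the first consequence. The second follows from the margin in Theorem 1. ∎

For methods that see only optimal cells and their gaps, the factor $n$ cannot be reduced by much.

**Proposition 3.** *Consider a deterministic method that queries partitions with at most $D$ subintervals per variable and receives $G(P)$ and a cell attaining it. Let $T<e^{nd/(2D)}$. There is a gap function, and a choice of valid answers, for which its first $T$ partitions have gap $1$, although $d$ points per variable cut every box of positive gap with margin $\eta=1/(4D)$.*

*Proof.* Draw $d$ independent uniform points for each variable. Let $\gamma(B)=1$ if one of them cuts $B$ with margin $\eta$, and $\gamma(B)=0$ otherwise. This is a gap function.

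Answer every query with gap $1$ and a cell made of longest subintervals. The resulting $T$ cells do not depend on the random points. Each has gap zero with probability at most $(1-1/(2D))^{nd}\le e^{-nd/(2D)}$. With positive probability, all the answers are therefore valid. ∎

## 6. Rates of specific instances

### 6.1. Nondegenerate QCQPs

Treat the variable bounds as constraints. Call a global minimizer *nondegenerate* if the active gradients are linearly independent, strict complementarity and the second-order sufficient condition hold, and no term cancels in the Lagrangian. The last condition means that every term $x_ix_j$ occurring in the objective or an active constraint has a nonzero coefficient $H_{ij}$ in the Lagrangian. Let $\mathcal T$ be the orthogonal complement of the active gradients.

**Theorem 3.** *Suppose all global minimizers of (QCQP) are nondegenerate. If each of them satisfies*

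$$H_{ij}\tau_i\tau_j\ge0\qquad\text{for all }\tau\in\mathcal T\text{ and }i\le j,\tag{13}$$

*then some finite partition has gap zero. Otherwise $g(d)=\exp(-\Theta(d))$.*

The second-order condition asks that the sum of the terms in (13) be positive for $\tau\ne0$. Exactness asks that each term be nonnegative, which is automatic when $\mathcal T=\{0\}$. The proof is in Section S.1.

### 6.2. Instances in every regime

All variables below lie in $[0,1]$. For $k\ge1$, consider

$$\min\ -x_0\quad\text{s.t.}\quad x_0\le x_j^2-2y_j^2,\quad x_j\le y_jx_{j+1}\qquad(j\in[k]).\tag{14}$$

**Theorem 4.** *For the piecewise McCormick relaxation:*

1. *Problem (14) has $g(d)=\exp(-\Theta(d^k))$.*
2. *With two more variables and the constraints $x_{k+1}\le z_1^2-z_2^2$ and $z_1=z_2$, it has $g(d)=\exp(-\Theta(d^k\log d))$.*
3. *The problem $\min\{2y^2-x^2:x\le z^2,\ y=z\}$ has $g(d)=\exp(-\exp(\Theta(d)))$.*
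4. *The problem $\min\{y^2-z^2:y=z\}$ has $g(d)=1/(4(d+1)^2)$.*

Together with Example 1, this realizes every regime and every pair $(k,b)$.

*Proof.* All four problems have optimal value zero. We use the consequence $W_{ij}\le x_iu_j$ of (1).

*Parts 1 and 2, upper bounds.* Put $h=1/2$ in part 1 and $h=1/(4(d+1)^2)$ in part 2. Let $[l_j,u_j]$ be the interval of $x_j$. In part 2, partition $z_1$ uniformly, which forces $x_{k+1}\le h$, and give $x_{k+1}$ a point at $2h$. In both parts, every cell with a relaxed point now has $u_{k+1}\le2h$.

Give $x_j$ the points $R_j^{-1},\dots,R_j^{-d}$, where $R_k=1/h$ and $R_j=R_{j+1}^{2d}$ for $j<k$. A relaxed point with $x_0>0$ satisfies $x_ju_j>2y_j^2$ and $x_j\le y_ju_{j+1}$. Therefore

$$u_ju_{j+1}^2>2l_j\qquad(j\in[k]).$$

Every subinterval of $x_j$ except the leftmost has $u_j=R_jl_j$. For $j=k$, the displayed inequality excludes these subintervals, so $u_k=R_k^{-d}$. It then excludes them for $j=k-1$, and so on. Thus $x_0\le u_1^2=h^{(2d)^k}$.

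*Parts 1 and 2, lower bounds.* Given $P\in\mathcal P_d$, set $x_{k+1}=h$. In part 2, let $z_1=z_2$ be the midpoint of a longest subinterval of $z_1$. On this subinterval, (1) allows the lifted square of $z_1$ to equal $z_1^2+h$.

For $j=k,\dots,1$, put $R=14/x_{j+1}^2$. One of the intervals $[R^{-m-1},R^{-m}]$, $0\le m\le d$, has no partitioning point of $x_j$ in its interior. Choose it as $I_j$, and set $x_j=2l_j$ and $y_j=x_j/x_{j+1}$. Then $y_j\le1$ and

$$(x_j-l_j)(u_j-x_j)\ge3y_j^2.$$

Give the lifted square of $x_j$ its largest permitted value, and put $x_0=\min_{j\in[k]}x_j^2$. Give all remaining variables intervals of width zero. We obtain a relaxed point of an uncut box, so $G(P)\ge x_0$. Finally,

$$\log(1/x_j)\le(d+1)\big(\log14+2\log(1/x_{j+1})\big)$$

gives $\log(1/x_0)\lesssim d^k\log(1/h)$. This matches the upper bounds.

*Part 3.* Give both $x$ and $z$ the points $p_m=2^{1-2^m}$, $m\in[d]$. Every subinterval except $[0,p_d]$ has the form $[u^2/2,u]$. A relaxed point with negative objective has $2z^2<xu_x$ and $x\le zu_z$. Hence $x\le z<u^2/2$, where $u=\max\{u_x,u_z\}$. This forces $u=p_d$, so $g(d)\le p_d^2$.

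Conversely, let $\sigma\le1/64$ and take $I_x=I_z=[\sigma^5,\sigma]$, $y=z=\sigma^3$, and $x=\sigma^4/4$. By (1), the lifted squares of $z$ and $x$ can be at least $z\sigma/4=x$ and $x\sigma/4$, respectively. The gap is therefore at least $\sigma^5/16-2\sigma^6\ge\sigma^6$. With $I_y=\{y\}$, one of the boxes with $\sigma=64^{-5^m}$, $0\le m\le2d$, is uncut. Thus $g(d)\ge64^{-6\cdot25^d}$.

*Part 4.* The gap is one quarter of the squared length of a longest subinterval of $z$. ∎

## 7. Future work

Regime (d) leaves a factor of $\log(1/\varepsilon)$ undetermined, and we do not know which rational exponents arise from McCormick relaxations. The covering in Proposition 1 is nonconstructive, so it remains open to compute the regime of a degenerate instance from its coefficients. It would also be useful to bound the number of points in Theorem 3 in terms of the data. Such a bound might explain why two points per variable so often suffice in practice.

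## Supplement

### S.1. Proof of Theorem 3

The minimizers are isolated and form a compact set, so there are finitely many. Fix a small $\rho>0$. Since $|\Delta_{ij}|\le w_iw_j$, compactness gives $h\in(0,\rho]$ with the following property. On boxes with widths at most $h$, every relaxed point with $\hat q_0\le v^*$ has $x$ within $\rho$ of a minimizer. We include a uniform grid of mesh at most $h$ in both upper bounds below. It then suffices to treat each minimizer separately.

Translate the minimizer to $0$. This changes $W$ affinely and leaves $\Delta$ and (1) unchanged. Let $\zeta_r=-\hat q_r(x,W)\ge0$ be the slacks of the active inequalities, let $\mu_r>0$ be their multipliers, and put $\zeta=\sum_r\zeta_r$. Stationarity and the active constraints give

$$\hat q_0-v^*=\sum H_{ij}W_{ij}+\sum_r\mu_r\zeta_r,\qquad\operatorname{dist}(x,\mathcal T)\lesssim\zeta+\sum|W_{ij}|,\tag{15}$$

where the unmarked sums run over terms with $H_{ij}\ne0$. Constants below are independent of $\rho$.

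*Exactness under (13).* Add the point $0$ for each variable. Every cell now lies in a closed orthant. For $\|x\|\le\rho$, (1) gives

$$|W_{ij}|\le2\rho\min\{|x_i|,|x_j|\},$$

and a nonzero $W_{ij}$ has the sign of $x_ix_j$.

Suppose $H_{ij}W_{ij}<0$, and let $\tau$ be the projection of $x$ onto $\mathcal T$. By (13), $x_i\tau_i\le0$ or $x_j\tau_j\le0$. Hence $\min\{|x_i|,|x_j|\}\le\operatorname{dist}(x,\mathcal T)$.

Let $V^-$ be the sum of $|W_{ij}|$ over these terms, and $V^+$ the sum over the other terms in (15). We have shown that $V^-\lesssim\rho(\zeta+V^++V^-)$. For small $\rho$, (15) therefore gives

$$\hat q_0-v^*\ge c(\zeta+V^+)-CV^-\ge0.$$

*The exponential upper bound.* Add the points $0$ and $\pm(1+\kappa)^{-m}$, $0\le m\le D$, where $\kappa\in(0,1)$ is small. Put $\eta=(1+\kappa)^{-D}$. Then $w_i\le\kappa|x_i|+\eta$, so $|\Delta_{ij}|\le2\kappa^2\|x\|^2+2\eta^2$. The second-order condition gives

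$$\sum H_{ij}x_ix_j\ge c\|x\|^2-C\|x\|\operatorname{dist}(x,\mathcal T).$$

Combining these estimates with (15), we obtain

$$\hat q_0-v^*\ge c(\|x\|^2+\zeta)-C\|x\|(\zeta+\|x\|^2+\eta^2)-C(\kappa^2\|x\|^2+\eta^2).$$

For small fixed $\rho$ and $\kappa$, the right side is at least $-C\eta^2$. Thus $g(d)\le e^{-cd}$ for large $d$.

*The lower bound when (13) fails.* Take $\tau\in\mathcal T$ and a term $(i,j)$ with $H_{ij}\tau_i\tau_j<0$. After reflecting coordinates, assume $\tau_i,\tau_j>0$. For small $s>0$, set $\Delta_{ij}=Ks^2\tau_i\tau_j$ and let all other entries of $\Delta$ be zero.

By the implicit function theorem, there is $x=s\tau+O(s^2)$ at which all active lifted constraints hold with equality. The inactive constraints hold by continuity. For a large fixed $K$ and all $s\le s_0$, (15) gives $\hat q_0\le v^*-s^2$.

For $m\in\{i,j\}$, take $I_m=[s\tau_m/2,\ (2K+2)s\tau_m]$. These intervals lie in the domain for small $s$, because $\tau_m\ne0$ implies that the bounds on $x_m$ are inactive. Give the other variables intervals of width zero. After decreasing $s_0$, (1) holds, so this box has gap at least $s^2$.

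The $2d+1$ boxes with $s=s_0(4K+4)^{-r}$, $0\le r\le2d$, have intervals with disjoint interiors in variables $i$ and $j$. Any partition in $\mathcal P_d$ leaves one of them uncut. Hence $g(d)\ge s_0^2(4K+4)^{-4d}$. ∎
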